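\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithmic,algorithm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Byzantine-resilient Decentralized Resource Allocation\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
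\maketitle

\begin{abstract}
This paper studies decentralized resource allocation under Byzantine attacks, for bounded lower semicontinuous costs on arbitrary compact sets, including discrete ones. Wang, Ling and Tian analyzed their dual-domain defense for smooth and strongly convex costs. We remove that assumption, using the same class of robust aggregation rules under a weaker condition on the contraction constant. Our algorithm adds random tie-breaking, rounding and a selection phase to their iteration. Under every attack, the dual variables converge to a common limit and the allocation eventually stops changing. Up to an arbitrarily small tolerance, the final allocation is globally optimal for the resources that it uses, and with high probability its constraint violation is at most $3\varepsilon+R\sqrt{(1+a)D}/H$. Here $\varepsilon$ is the aggregation bias, $R$ measures nonconvexity, $D$ and $H$ count the resources and the honest agents, and $a>0$ is arbitrary. Lower bounds explain both terms. For strongly convex costs, we correct the earlier error bounds and reduce the condition number in the primal bound to its square root.
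\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} resource allocation, a group of agents must divide a fixed supply at the least total cost. Decentralized algorithms do so through messages between neighbors, and a compromised agent can falsify these messages. A second difficulty is that local decisions are often nonconvex. A generator may have a start-up cost or prohibited operating zones, and a load may be either on or off. This paper treats the two difficulties together.

\noindent\textbf{Resource Allocation Algorithms.}
Convex problems can be solved by weighted gradient methods \cite{xiao} or dual methods \cite{doan}. For nonconvex problems, the Shapley--Folkman--Starr theorem \cite{starr,aubin} shows that prices can still balance $D$ resources among $H$ agents, up to an error of order $\sqrt{D}/H$ per agent. The works of \cite{udell,dubois} give centralized constructions of near-optimal solutions. Rounding a relaxed solution independently at each agent needs less coordination \cite{cummings,bonnans}, but in general leaves an error of order $1/\sqrt H$. The works of \cite{falsone,camisa} treat mixed-integer linear programs over networks by tightening the coupling constraints. All these methods assume honest agents.

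\noindent\textbf{Byzantine-resilient Algorithms.}
The work of \cite{wu} describes a robust aggregation rule by a contraction constant and a virtual weight matrix, and \cite{gaucher} obtains nearly optimal breakdown conditions for robust gossip. These works concern a common decision variable, and for nonconvex costs they guarantee approximate stationarity. For resource allocation, \cite{turan} uses a trusted coordinator and \cite{breda} aggregates primal information over a network. Our starting point is the work of Wang, Ling and Tian \cite{wlt}, which aggregates dual variables. Its main theorem asserts dual consensus and bounds the primal and dual errors, for smooth and strongly convex costs. The online extension \cite{online} allows differentiable convex costs and bounds the accumulated constraint violation. We are not aware of a comparable guarantee for nonconvex costs or indivisible resources.

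\noindent\textbf{Our Contributions.} We improve \cite[Theorem 2]{wlt} as follows.

\noindent\textbf{C1)} We give a dual-domain algorithm that needs no convexity, smoothness or interior feasible point. It reaches dual consensus and settles on one allocation, whose cost and constraint violation we bound (Theorem \ref{t1}).

\noindent\textbf{C2)} We show that the dual bound of \cite{wlt} can fail under its stated assumptions. We prove a primal bound that is valid under those assumptions. Under a local form of the dual curvature used in \cite{wlt}, we obtain smaller primal and dual bounds than those claimed there (Theorem \ref{t2}).

\noindent\textbf{C3)} We show that, in the worst case, the attack term in our violation bound is necessary for all algorithms. The nonconvexity term has the best leading constant for allocations supported by prices, and the best order for polynomial-time algorithms unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{t3}).

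\noindent\textbf{Paper Organization:}
Section \ref{s2} states the problem. Section \ref{s3} recalls the method of \cite{wlt} and shows where it fails. Sections \ref{s4} and \ref{s5} present our algorithm and its guarantees. Section \ref{s6} constructs the worst-case instances, and Section \ref{s7} concludes. The upper bounds are proved in the appendices.

\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\one$ for the all-one vector and $\bm e_j$ for a coordinate vector. If a matrix $Y$ has one row $\by_i$ for each honest agent, then $\bar\by$ is the mean of its rows and $\osc Y:=\max_{i,j}\|\by_i-\by_j\|$.

\section{PROBLEM STATEMENT}\label{s2}
An undirected network has $J$ agents, and $\mathcal N_i$ is the set of neighbors of agent $i$. An unknown set $\cH$ of $H\ge2$ agents is honest and induces a connected subgraph. Their problem is
\begin{equation}\label{P}
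\min_{\bT}\ f(\bT):=\frac1H\sum_{i\in\cH}f_i(\bt_i)
\quad\text{s.t.}\quad \frac1H\sum_{i\in\cH}\bt_i=\bs,\qquad \bt_i\in C_i\subset\mathbb R^D .
\end{equation}
The \emph{violation} of an allocation is $\|\bar\bt-\bs\|$. We also call a dual variable a price. The set of best responses of agent $i$ to a price $\bl$ is
\[
\cS_i(\bl):=\arg\min_{\bt\in C_i}\{f_i(\bt)+\ip{\bl}{\bt}\}.
\]

The other $B=J-H$ agents are Byzantine. They may collude and send different messages to different neighbors. They know all the problem data and all random choices made so far, but not future ones. The instance is fixed before the algorithm starts.

For $\bx\in\conv C_i$, let $\bar f_i(\bx)$ be the least expected cost of a finitely supported distribution on $C_i$ with mean $\bx$. We call a minimizing distribution a \emph{lottery} for $\bx$. We will take $C_i$ compact and $f_i$ bounded and lower semicontinuous. Carath\'eodory's theorem and compactness then show that lotteries exist and that $\bar f_i$ is convex and lower semicontinuous.

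The \emph{nonconvexity radius} $R$ is a number such that, for all $i\in\cH$, every $\bx\in\conv C_i$ has a lottery supported in a ball of radius $R$. The agents use such lotteries. If all $C_i$ and $f_i$ are convex, we take $R=0$. The relaxed optimal cost at supply $\bs'$ is
\[
v(\bs'):=\min\Big\{\frac1H\sum_{i\in\cH}\bar f_i(\bx_i):\ \bar\bx=\bs'\Big\},
\qquad \bs'\in\mathcal X:=\frac1H\sum_{i\in\cH}\conv C_i .
\]
The function $v$ is convex, and no allocation with mean $\bs'$ costs less than $v(\bs')$.

\section{DUAL-DOMAIN DEFENSE FOR STRONGLY CONVEX COSTS}\label{s3}
\subsection{Algorithm and Existing Guarantee}
In \cite{wlt}, the honest agents start from a common price and iterate
\begin{equation}\label{old}
\bt_i^k\in\cS_i(\bl_i^k),\qquad
\bl_i^{k+\frac12}=\bl_i^k+\frac{\gamma^k}{J}(\bt_i^k-\bs),\qquad
\bl_i^{k+1}=AGG_i\big(\bl_i^{k+\frac12},\{\check\bl_j^{k+\frac12}\}_{j\in\mathcal N_i}\big).
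\end{equation}
A check marks a received message, which is arbitrary if its sender is Byzantine.

\begin{definition}[\cite{wu,wlt}]\label{d1}
Let $E=[e_{ij}]\in\mathbb R^{H\times H}$ be row stochastic, with $e_{ij}>0$ exactly when $j\in(\mathcal N_i\cap\cH)\cup\{i\}$. The rules $AGG_i$ have virtual weight matrix $E$ and contraction constant $\rho$ if, for all inputs and all $i\in\cH$,
\[
\big\|AGG_i(\by_i,\{\check\by_j\}_{j\in\mathcal N_i})-(EY)_i\big\|\le\rho\max_{j:\,e_{ij}>0}\|\by_j-(EY)_i\| .
\]
\end{definition}

Our examples use the scalar trimmed mean (TM) on a complete graph. An agent drops the $B$ largest and the $B$ smallest received values, and averages the rest with its own. If it keeps $m\le B$ Byzantine values, these lie in the range of the honest values, and it has dropped $B+m$ honest values. Since it averages $H-B$ values, Definition \ref{d1} holds with
\begin{equation}\label{tm}
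E=\tfrac1H\one\one^\top,\qquad \rho=3B/(H-B).
\end{equation}

Let $\kappa:=\|E-\frac1H\one\one^\top E\|^2$ and $\chi^2:=\frac1H\|E^\top\one-\one\|^2$. The setting of \cite{wlt} has $u_f$-strongly convex, $L_f$-smooth costs on compact convex sets, a feasible point in the relative interior, and
\begin{equation}\label{oldrho}
\epsilon_0:=1-\kappa-8\rho\sqrt H>0 .
\end{equation}
Let $\Delta_0$ be the supremum, over common prices, of the distance between an honest best response and the honest mean. It is $H\delta$ in the notation of \cite{wlt}. With step sizes of order $1/k$, \cite[Theorem 2]{wlt} asserts dual consensus and
\begin{equation}\label{oldbound}
\limsup_{k\to\infty}\frac1H\sum_{i\in\cH}\|\bl_i^k-\bl^*\|\le(u_f+L_f)Z,\qquad
\limsup_{k\to\infty}\|\bT^k-\bT^*\|\le\Big(1+\frac{L_f}{u_f}\Big)Z,
\end{equation}
where $(\bT^*,\bl^*)$ is an optimal primal-dual pair and $Z:=\Delta_0\sqrt{192(1+9/\epsilon_0^3)(4\rho^2H+\chi^2)}$. The proof takes the Lagrangian to be $u_f$-strongly convex in $\bT$, whereas its modulus is $u_f/H$. We therefore read the second inequality as a bound on $\|\bT^k-\bT^*\|/\sqrt H$.

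\subsection{Failure of the Existing Algorithm}\label{fail}
Iteration \eqref{old} cannot handle indivisible resources, even without attacks. Let $H$ be even, $B=0$, $\bs=0$, $C_i=\{-1,1\}$ and $f_i=0$. If the agents break ties in the same way, they always hold the same price and make the same choice. The violation is then $1$ at every iteration, although \eqref{P} is feasible. Independent coin flips at the optimal price reduce it only to order $1/\sqrt H$.

The dual bound in \eqref{oldbound} can also fail in its own setting. Use TM with $B=1$ and an even $H\ge600$, so that \eqref{oldrho} holds. Let $\bs=0$ and $f_i(\theta)=\theta^2$. Give half of the honest agents the set $\frac12+[-\frac1{4H},\frac1{4H}]$ and the other half its negative. The Byzantine agent has nominal set $[-1,1]$ and copies the message of the first half. Then all honest prices remain equal. If $\theta_\pm^k$ are the two responses, we have
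\[
\lambda^{k+1}-\lambda^k=\frac{\gamma^k}{J}\cdot\frac{\frac H2\theta_+^k+(\frac H2-1)\theta_-^k}{H-1}
\ge\frac{\gamma^k}{J}\Big(\frac1{2(H-1)}-\frac1{4H}\Big)\ge\frac{\gamma^k}{4HJ},
\]
and hence $\lambda^k\to\infty$. The gap is in \cite[Lemma 2]{wlt}, which asserts that the dual function is strongly convex on $\mathbb R^D$. This is impossible when the sets $C_i$ are compact, because the dual gradient is then bounded.

\section{BYZANTINE-RESILIENT RESOURCE ALLOCATION WITHOUT CONVEXITY}\label{s4}
\subsection{Algorithm Development}
The algorithm first produces $K$ candidate allocations and then selects one of them.

\noindent\textbf{Search Phase.}
Each honest agent draws a vector $\bxi_i$ uniformly from $[-\sigma,\sigma]^D$, once and independently. Starting from $\bl_i^0=\bm0$, it runs \eqref{old} on a convexified, tilted and regularized cost:
\begin{align}
\bx_i^k&=\arg\min_{\bx\in\conv C_i}\Big\{\bar f_i(\bx)+\ip{\bl_i^k+\bxi_i}{\bx}+\frac\mu2\|\bx-\bs\|^2\Big\},\label{x}\\
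\bl_i^{k+\frac12}&=\bl_i^k+\gamma(\bx_i^k-\bs),\qquad
\bl_i^{k+1}=AGG_i\big(\bl_i^{k+\frac12},\{\check\bl_j^{k+\frac12}\}_{j\in\mathcal N_i}\big).\label{lam}
\end{align}
For finite $C_i$, \eqref{x} is a quadratic program. The agent then draws its candidate $\bt_i^k\in C_i$ from a lottery for $\bx_i^k$, using fresh independent randomness.

The tilts ensure that only about $D$ agents have a lottery of appreciable width. The attackers know the tilts and can steer the price, so this must hold at all reachable prices simultaneously. Lemma \ref{l3} proves that it does.

\noindent\textbf{Selection Phase.}
The agents estimate the violation of each candidate by repeated robust aggregation. They must all select the same index, since a mixture of two good candidates can be bad. However, their estimates agree only approximately, and an attacker can place the limit of an estimate exactly on a decision threshold.

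We resolve this with a one-sided margin. At stage $t$, the estimate $\br_i^{k,t}$ of $\bar\bt^k-\bs$ is within $\beta_t$ of its common limit. Agent $i$ gives candidate $k$ the integer score
\begin{equation}\label{score}
q_i^{k,t}:=\Big\lfloor\frac4\nu\big(\|\br_i^{k,t}\|+2\beta_t\big)\Big\rfloor ,
\end{equation}
where $\nu$ is a tolerance. With geometrically decreasing $\beta_t$, the agents can disagree about the score of a given candidate at no more than one stage. Algorithm \ref{alg} summarizes the method.

\begin{algorithm}[t]
\caption{Dual-domain defense without convexity, at honest agent $i$}\label{alg}
\begin{algorithmic}
\STATE Initialization: Set $\bl_i^0=\bm0$ and draw $\bxi_i$.
\FOR{$k=0,\dots,K-1$}
\STATE Compute $\bx_i^k$ by \eqref{x}, draw $\bt_i^k$, and compute $\bl_i^{k+1}$ by \eqref{lam}.
\ENDFOR
\STATE For each $k<K$, start two runs of $\by_i\leftarrow AGG_i(\by_i,\{\check\by_j\}_{j\in\mathcal N_i})$, from $\bt_i^k-\bs$ and from $\bl_i^k$.
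\FOR{$t=0,1,2,\dots$}
\STATE Continue all runs up to round $T_t$, and call their current values $\br_i^{k,t}$ and $\bl_i^{k,t}$.
\STATE Let $k$ be the smallest index that minimizes $q_i^{k,t}$.
\STATE Output $\hat\bt_i^t=\bt_i^k$ and $\hat\bl_i^t=\bl_i^{k,t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Earlier Techniques}
Iteration \eqref{lam} is that of \cite{wlt}. Regularized price responses followed by independent rounding appear in \cite{cummings}. Removing ties by random perturbation is the idea of the isolation lemma \cite{mvv}, and it is used for separable problems in \cite{udell} and for markets in \cite{hsu}. The selection phase solves a form of stabilizing consensus \cite{angluin}, in which outputs may change finitely often. What we add is a tie bound that is uniform over prices, for arbitrary compact sets and polynomially small $\mu$, and a selection rule that needs only Definition \ref{d1}.

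\section{CONVERGENCE ANALYSIS}\label{s5}
\begin{assumption}\label{a1}
For $i\in\cH$, the set $C_i$ is nonempty and compact, and $f_i$ is bounded and lower semicontinuous on it. Units are chosen so that $\|\bt-\bs\|\le1$ and $0\le f_i(\bt)\le1$ on $C_i$.
\end{assumption}

\begin{assumption}\label{a2}
The relaxed problem is feasible, that is, $\bs\in\mathcal X$.
\end{assumption}

For a stochastic matrix $P$, let $c(P):=\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|$ be its Dobrushin coefficient. It satisfies $\osc(PY)\le c(P)\osc Y$. Since $E$ is irreducible with positive diagonal, it has a unique stationary distribution $\bm\pi$, and $N:=\sum_{l\ge0}c(E^l)\in[1,\infty)$; see \cite{seneta}.

\begin{assumption}\label{a3}
The rules satisfy Definition \ref{d1} with $2\rho N<1$. The agents know an upper bound $M$ on $\bar N:=N/(1-2\rho N)$.
\end{assumption}

After rescaling, these assumptions cover the setting of \cite{wlt}. By Lemma \ref{l2}, $2\rho N<1$ follows from \eqref{oldrho}, and also from $\rho<(1-\kappa)/(6+2\ln H)$.

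Fix a tolerance $\nu$, a failure probability $p$ and a constant $a$, all in $(0,1)$. The parameters are
\begin{gather}
G=\frac{3072JD^{5/2}}{\nu^4},\qquad \sigma=\frac{\nu^2}{4\sqrt D},\qquad
\mu=\frac p2\,G^{-(1+2/a)},\qquad \gamma=\frac{\mu\nu}{100M^2},\notag\\
K=\Big\lceil\frac{400}{\gamma\nu^2}\Big\rceil,\qquad
\beta_t=\frac{\nu}{16}\,4^{-t},\qquad T_t=\Big\lceil M\ln\frac{4M}{\beta_t}\Big\rceil .\label{par}
\end{gather}
For fixed $a$, the number $K$ is polynomial in $J$, $D$, $M$, $1/\nu$ and $1/p$.

The heterogeneity $\Delta$ is the supremum of $\max_i\|\bx_i-\bar\bx\|$ over all choices $\bx_i\in\conv\cS_i(\by_i)$, $i\in\cH$, whose prices $\by_i$ lie in a common ball of radius $\nu^2/2$. We always have $\Delta\le2$. In the setting of \cite{wlt}, the responses are $1/u_f$-Lipschitz, so $\Delta\le\Delta_0+\nu^2/u_f$. The \emph{aggregation bias} is
\begin{equation}\label{eps}
\varepsilon:=\Delta\big(\|\bm\pi-\tfrac1H\one\|_1+2\rho\bar N\big).
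\end{equation}
The algorithm does not use the values of $\Delta$ or $\varepsilon$.

\subsection{Convergence for Arbitrary Costs}
Let $\hat\bT^t$ collect the honest outputs at stage $t$, and let $\hat\bs^t:=\frac1H\sum_{i\in\cH}\hat\bt_i^t$.

\begin{theorem}\label{t1}
Run Algorithm \ref{alg} with \eqref{par} under Assumptions \ref{a1}--\ref{a3} and any attack. All stages except at most $K$, which depend on the run, are \emph{regular} in the sense that the honest agents select the same index. Moreover:

\noindent$a)$ The allocation $\hat\bT^t$ is constant for all large $t$, and the prices $\hat\bl_i^t$, $i\in\cH$, converge to a common finite limit.

\noindent$b)$ At every regular stage, for all $i,j\in\cH$,
\begin{equation}\label{support}
f_i(\hat\bt_i^t)+\ip{\hat\bl_j^t}{\hat\bt_i^t}\le\min_{\bt\in C_i}\{f_i(\bt)+\ip{\hat\bl_j^t}{\bt}\}+\nu^2 .
\end{equation}
Consequently, $f(\hat\bT^t)\le v(\hat\bs^t)+\nu^2$.

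\noindent$c)$ Let $n:=\lfloor(1+a)D\rfloor$. With probability at least $1-p$, all regular stages simultaneously satisfy
\begin{equation}\label{zeta}
\|\hat\bs^t-\bs\|\le\zeta:=3\varepsilon+\frac{R\sqrt{\min\{n,H\}}}{H}+\nu .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{A}. Part $b)$ is a statement of global optimality: no allocation that uses the same resources is cheaper by more than $\nu^2$. The bound \eqref{zeta} contains no curvature constant.

For a single resource, as in economic dispatch, $n=1$ and $\zeta=3\varepsilon+R/H+\nu$. For example, TM on a complete graph with $H\ge14B$ gives $\varepsilon\le24B/H$ (Section \ref{s6}). Since $R\le1$ is always admissible, nonconvexity then adds no more to the order of this bound than one further Byzantine agent does.

\subsection{Primal and Dual Errors}
Let $\bl^*$ be an optimal dual variable, which means that
\begin{equation}\label{sub}
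v(\bs')\ge v(\bs)-\ip{\bl^*}{\bs'-\bs}\qquad\text{for all }\bs'\in\mathcal X .
\end{equation}
One exists whenever $\bs$ is in the relative interior of $\mathcal X$. Let $u\ge0$ be such that, for all $i\in\cH$ and $\bt\in C_i$,
\begin{equation}\label{growth}
f_i(\bt)+\ip{\bl^*}{\bt}\ge\min_{\bt'\in C_i}\{f_i(\bt')+\ip{\bl^*}{\bt'}\}+\frac u2\dist^2(\bt,\cS_i(\bl^*)).
\end{equation}
We measure the primal error by $\mathcal E_t^2:=\frac1H\sum_{i\in\cH}\dist^2(\hat\bt_i^t,\cS_i(\bl^*))$. In the setting of \cite{wlt}, we may take $u=u_f$, and $\mathcal E_t=\|\hat\bT^t-\bT^*\|/\sqrt H$. Some $u>0$ also exists whenever all $C_i$ are finite.

\begin{theorem}\label{t2}
On the event of Theorem \ref{t1}$c)$, the following hold at every regular stage.

\noindent$a)$ If $\mathcal X$ contains the ball of radius $r>0$ about $\bs$ in its affine hull, then
\[
f(\hat\bT^t)\le v(\bs)+\zeta/r+\nu^2,\qquad u\,\mathcal E_t^2\le4\zeta/r+2\nu^2 .
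\]

\noindent$b)$ Suppose that every $\bz$ with $\|\bz\|\le2\zeta$ satisfies $\bs+\bz\in\mathcal X$ and
\begin{equation}\label{curv}
v(\bs+\bz)\le v(\bs)-\ip{\bl^*}{\bz}+\frac L2\|\bz\|^2 .
\end{equation}
Then
\[
\max_{i\in\cH}\|\hat\bl_i^t-\bl^*\|\le2L\zeta+\nu,\qquad u\,\mathcal E_t^2\le L\zeta^2+2\nu^2 .
\]
\end{theorem}

The proof is in Appendix \ref{B}. Part $a)$ applies to every instance in the setting of \cite{wlt}. Condition \eqref{curv} is a local, conjugate form of the dual strong convexity on which \eqref{oldbound} rests. In that setting it holds with $L=L_f/\varphi$ if a fraction $\varphi$ of the honest agents have a ball of radius $2\zeta/\varphi$ about $\bt_i^*$ inside $C_i$. Indeed, these agents have $\nabla f_i(\bt_i^*)=-\bl^*$, and we can move each of them by $\bz/\varphi$.

To compare with \eqref{oldbound}, take the setting of \cite{wlt}, where $R=0$, and suppose that \eqref{curv} holds with $L=L_f$. Lemma \ref{l2} and $Z\ge41\Delta_0\sqrt{4\rho^2H+\chi^2}/(1-\kappa)^{3/2}$ give $\zeta\le\frac14\sqrt{1-\kappa}\,Z+O(\nu)$. Up to $O(\nu)$, our dual and primal errors are therefore at most
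\[
\tfrac12\sqrt{1-\kappa}\,L_fZ\qquad\text{and}\qquad\tfrac14\sqrt{1-\kappa}\,\sqrt{L_f/u_f}\;Z .
\]
The same lemma also lets us replace the order $\rho\sqrt H$ in these bounds by $\rho\ln H$.

\subsection{Optimality of the Violation Bound}
\begin{theorem}\label{t3}
$a)$ Let $1\le B\le H/14$. There are two instances on the complete graph, both with $R=0$ and with $\varepsilon\le24B/H$ under TM, for which the following holds. Every algorithm has, on one of them and with probability at least $1/2$, a violation whose limit superior is at least $B/H$.

\noindent$b)$ For all $D$ and $H$, there is a feasible instance with $B=0$ and $R=1$ in which every allocation satisfying \eqref{support}, for any prices, has violation $\sqrt{\min\{D,H\}}/H$.

\noindent$c)$ There is a constant $c_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has expected violation at most $c_0R\sqrt{\min\{D,H\}}/H$ on all feasible instances. This holds even for centralized algorithms, zero costs and two-point sets $C_i$.
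\end{theorem}

\begin{remark}
The lower bounds are worst-case statements, and do not show that $\varepsilon$ is optimal on each network. Algorithm \ref{alg} is also more expensive than \eqref{old}. It stores $K$ candidates, the polynomial bounding $K$ has high degree, and the agents are not told which stages are regular. The tolerance $\nu$ is fixed in advance, so we do not claim exact convergence when $\varepsilon=R=0$.
\end{remark}

\section{WORST-CASE EXAMPLES}\label{s6}
The three cases below prove the three parts of Theorem \ref{t3}. In each of them, $\bs=\bm0$.

\subsection{Case 1: Indistinguishable Attackers}
We use a standard indistinguishability argument; see, for example, \cite{khj}. Let $D=1$ and $f_i(\theta)=\theta^2$. One group of $B$ agents has $C_i=\{1\}$, a second group of $B$ agents has $C_i=\{-1\}$, and the remaining $H-B$ agents have $C_i=[-1,1]$. The first group is Byzantine in one instance, and the second group in the other. Both instances are feasible and convex. By \eqref{tm}, we have $N=1$, $\bm\pi=\frac1H\one$, and $\varepsilon\le12B/(H-7B)\le24B/H$.

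Let the Byzantine agents follow the protocol. With the same random choices, the two executions coincide. If the remaining agents take a total amount $y$ at some time, the two violations are $|y-B|/H$ and $|y+B|/H$. At least one of them is $B/H$ or more. In every execution this happens infinitely often for one of the two instances, which proves part $a)$.

\subsection{Case 2: Allocations Supported by Prices}
For $i\le\min\{D,H\}$, let $C_i=\{-\bm e_i,\bm0,\bm e_i\}$, with costs $0$, $1$ and $0$. Any other agent has $C_i=\{\bm0\}$ and zero cost. The zero allocation is feasible. At any price, one of $\pm\bm e_i$ is better than $\bm0$ by at least $1>\nu^2$. Thus \eqref{support} forces $\bt_i=\pm\bm e_i$ for all $i\le\min\{D,H\}$, which proves part $b)$.

\subsection{Case 3: Polynomial-time Algorithms}
We use the hardness of set splitting \cite{guruswami}, in the form applied to discrepancy in \cite{cnn}. It provides constants $b$ and $\varphi>0$ with the following property. Given a family of four-element sets in which each element occurs at most $b$ times, it is NP-hard to distinguish two cases. In the first, some assignment of signs to the elements sums to zero on every set. In the second, every assignment has a nonzero sum on at least a fraction $\varphi$ of the sets. We may enlarge $b$ to a perfect square.

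Create one resource for each set and one agent for each element. Agent $i$ has zero cost and $C_i=\{\pm\bm m_i/\sqrt b\}$, where $\bm m_i\in\{0,1\}^D$ is its incidence vector. Thus $R\le1$. In the first case, \eqref{P} is feasible. In the second, every allocation has violation at least $2\sqrt{\varphi D/b}/H$.

An algorithm as in part $c)$ would, in the first case, return an allocation with violation at most $2c_0\sqrt D/H$ with probability at least $1/2$, by Markov's inequality. For $c_0<\sqrt{\varphi/b}$, checking its output distinguishes the two cases with one-sided error. This proves part $c)$.

\section{CONCLUSIONS AND FUTURE WORK}\label{s7}
Dual-domain defenses do not require convexity. With tie-breaking, rounding and selection, the honest agents settle on a common price and on an allocation supported by it. The violation is bounded by three times the aggregation bias plus, essentially, the Shapley--Folkman--Starr error. It remains open whether the same bound can be reached with little memory, or guaranteed at a prescribed round.

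\appendices
\section{Proof of Theorem \ref{t1}}\label{A}
Let $\Lambda^k$ and $X^k$ have rows $\bl_i^k$ and $\bx_i^k$, $i\in\cH$, and put $\bz^k:=\sum_i\pi_i\bl_i^k$. Define the effective price
\[
\by_i^k:=\bl_i^k+\bxi_i+\mu(\bx_i^k-\bs).
\]
By the optimality condition of \eqref{x}, $\bx_i^k$ minimizes $\bar f_i+\ip{\by_i^k}{\cdot}$. The minimum value equals that of $f_i+\ip{\by_i^k}{\cdot}$ on $C_i$, and a lottery for $\bx_i^k$ attains it in expectation. The lottery is therefore supported on best responses:
\begin{equation}\label{br}
\bt_i^k\in\cS_i(\by_i^k),\qquad \bx_i^k\in\conv\cS_i(\by_i^k).
\end{equation}

Apply Lemma \ref{l1}(i) with $Y^k=\Lambda^{k+\frac12}$ and $U^k=\gamma(X^k-\one\bs^\top)$. Since $\osc X^k\le2$, it gives $\osc\Lambda^{k+\frac12}\le2\gamma M$. One aggregation multiplies the oscillation by at most $1+2\rho\le2$. Hence
\begin{equation}\label{close}
\|\bl_i^k-\bz^k\|\le\osc\Lambda^k\le4\gamma M\le\frac{\mu\nu}{25},\qquad
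\|\by_i^k-\bz^k-\bxi_i\|\le2\mu .
\end{equation}
We have $\|\bxi_i\|\le\nu^2/4$ and $\mu\le1/G\le\nu^2/12$, so all $\by_i^k$ lie within $\nu^2/2$ of $\bz^k$. The definition of $\Delta$ and \eqref{br} now give
\begin{equation}\label{het}
\|\bx_i^k-\bar\bx^k\|\le\Delta,\qquad\|\bt_i^k-\bar\bt^k\|\le\Delta .
\end{equation}

\subsection{Regular Stages and Part $a$ of Theorem \ref{t1}}
Fix a run. By Lemma \ref{l1}(ii), the estimates $\br_i^{k,t}$ converge to a limit $\br^k$ that does not depend on $i$, and
\[
\|\br_i^{k,t}-\br^k\|\le4Me^{-T_t/M}\le\beta_t .
\]
The same lemma and \eqref{het} give
\begin{equation}\label{est}
\|\br^k-(\bar\bt^k-\bs)\|\le\Big\|\sum_i\big(\pi_i-\tfrac1H\big)(\bt_i^k-\bar\bt^k)\Big\|+2\rho\bar N\Delta\le\varepsilon .
\end{equation}
For every honest agent, the quantity rounded in \eqref{score} satisfies
\begin{equation}\label{interval}
\|\br_i^{k,t}\|+2\beta_t\in I^{k,t}:=\big[\|\br^k\|+\beta_t,\ \|\br^k\|+3\beta_t\big].
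\end{equation}
For fixed $k$, these intervals are pairwise disjoint because $3\beta_{t+1}<\beta_t$. They all lie in an interval of length $3\beta_0<\nu/4$, so at most one of them contains a multiple of $\nu/4$. At every other stage, all honest agents give candidate $k$ the same score. There are $K$ candidates, so all but at most $K$ stages are regular.

The floor function is continuous from the right. By \eqref{interval}, we thus have $q_i^{k,t}=\lfloor4\|\br^k\|/\nu\rfloor$ for all $i$ and $k$ once $t$ is large. From then on, every honest agent selects one fixed index $k^*$, and the allocation is constant. The prices $\bl_i^{k^*,t}$ converge to a common finite limit by Lemma \ref{l1}(ii).

\subsection{Part $b$ of Theorem \ref{t1}}
Let $k$ be the index selected at a regular stage $t$. Lemma \ref{l1}(ii) and \eqref{close} give $\|\hat\bl_j^t-\bz^k\|\le8\gamma M^2\le\mu$. Therefore
\[
\|\by_i^k-\hat\bl_j^t\|\le\nu^2/4+3\mu\le\nu^2/2 .
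\]
By \eqref{br}, $\hat\bt_i^t$ is a best response to $\by_i^k$. Since $C_i$ has diameter at most $2$, \eqref{support} follows.

The definitions of $\bar f_i$ and $v$ show that, for every $\bl$,
\begin{equation}\label{dual}
\frac1H\sum_{i\in\cH}\min_{\bt\in C_i}\{f_i(\bt)+\ip{\bl}{\bt}\}=\min_{\bs'\in\mathcal X}\{v(\bs')+\ip{\bl}{\bs'}\}.
\end{equation}
Averaging \eqref{support} over $i$ hence yields
\begin{equation}\label{key}
f(\hat\bT^t)+\ip{\hat\bl_j^t}{\hat\bs^t}\le v(\bs')+\ip{\hat\bl_j^t}{\bs'}+\nu^2
\qquad\text{for all }\bs'\in\mathcal X .
\end{equation}
Taking $\bs'=\hat\bs^t$ completes this part.

\subsection{Part $c$ of Theorem \ref{t1}}
Every violation is at most $1$, so we may assume $\varepsilon\le1$.

\noindent\textbf{Bounding the Relaxed Violation:}
Define
\[
g(\bl):=\frac1H\sum_{i\in\cH}\max_{\bx\in\conv C_i}\Big\{-\bar f_i(\bx)-\ip{\bl+\bxi_i}{\bx-\bs}-\frac\mu2\|\bx-\bs\|^2\Big\}.
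\]
By strong concavity, the maximizers $\bx_i(\bl)$ are $1/\mu$-Lipschitz. So is $\nabla g(\bl)=\bs-\frac1H\sum_i\bx_i(\bl)$. Assumption \ref{a1} gives $g(\bm0)\le\nu^2/4$. Inserting a point that is feasible for the relaxed problem gives $g\ge-1-\nu^2/4-\mu/2$. Thus $g(\bm0)-\inf g\le2$.

Let $\bw^k:=(\bz^{k+1}-\bz^k)/\gamma$. By \eqref{het} and Lemma \ref{l1}(i), $\osc\Lambda^{k+\frac12}\le2\gamma\bar N\Delta$. Since $\bm\pi^\top E=\bm\pi^\top$, Definition \ref{d1} shows that $\bw^k$ is within $2\rho\bar N\Delta$ of $\sum_i\pi_i\bx_i^k-\bs$. Arguing as in \eqref{est} gives the first inequality below. The second follows from \eqref{close} and $\bx_i^k=\bx_i(\bl_i^k)$:
\begin{equation}\label{w}
\|\bw^k-(\bar\bx^k-\bs)\|\le\varepsilon,\qquad
\|\bar\bx^k-\bs+\nabla g(\bz^k)\|\le\nu/25 .
\end{equation}
Because $\gamma\le\mu$, smoothness gives
\begin{align*}
g(\bz^{k+1})-g(\bz^k)&\le\gamma\ip{\nabla g(\bz^k)}{\bw^k}+\frac\gamma2\|\bw^k\|^2\\
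&=\frac\gamma2\big(\|\bw^k+\nabla g(\bz^k)\|^2-\|\nabla g(\bz^k)\|^2\big).
\end{align*}
Summing over $k<K$ and using \eqref{w}, we obtain
\[
\frac1K\sum_{k<K}\|\nabla g(\bz^k)\|^2\le\Big(\varepsilon+\frac\nu{25}\Big)^2+\frac4{\gamma K}
\le\Big(\varepsilon+\frac\nu{25}+\frac\nu{10}\Big)^2 .
\]
The Cauchy--Schwarz inequality and \eqref{w} then give
\begin{equation}\label{relaxed}
\frac1K\sum_{k<K}\|\bar\bx^k-\bs\|\le\varepsilon+0.18\nu .
\end{equation}

\noindent\textbf{Bounding the Rounding Error:}
By \eqref{w}, $\|\bw^k\|\le2$, so $\|\bz^k\|\le2\gamma k\le800/\nu^2$ for $k<K$. Let $\mathcal T^k$ be the set of honest agents for which $\cS_i(\by_i^k)$ has diameter greater than $\nu/4$. On the event of Lemma \ref{l3}, which has probability at least $1-p/2$, \eqref{close} implies $|\mathcal T^k|\le\min\{n,H\}$ for all $k<K$.

Let $\mathbb E_k$ denote expectation given everything that precedes the lotteries of iteration $k$, including the tilts. This information determines $X^k$ and $\mathcal T^k$. Conditionally on it, the vectors $\bt_i^k-\bx_i^k$ are independent and have mean zero. Their second moments are at most $R^2$, since each lottery lies in a ball of radius $R$. Hence
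\[
\mathbb E_k\Big\|\sum_{i\in\mathcal T^k}(\bt_i^k-\bx_i^k)\Big\|\le R\sqrt{|\mathcal T^k|}.
\]
For $i\notin\mathcal T^k$, \eqref{br} gives $\|\bt_i^k-\bx_i^k\|\le\nu/4$. Write $V_k:=\|\bar\bt^k-\bs\|\in[0,1]$. On the event of Lemma \ref{l3}, we conclude that
\begin{equation}\label{cond}
\mathbb E_kV_k\le\|\bar\bx^k-\bs\|+\frac{R\sqrt{\min\{n,H\}}}H+\frac\nu4 .
\end{equation}
The Azuma--Hoeffding inequality gives
\[
\Pr\Big\{\frac1K\sum_{k<K}(V_k-\mathbb E_kV_k)>\frac\nu{10}\Big\}\le e^{-K\nu^2/50}\le e^{-8/\gamma}\le\gamma\le\frac p2 .
\]
Together with \eqref{relaxed} and \eqref{cond}, this shows that, with probability at least $1-p$,
\begin{equation}\label{best}
\min_{k<K}V_k\le\frac1K\sum_{k<K}V_k\le\varepsilon+\frac{R\sqrt{\min\{n,H\}}}H+0.53\nu .
\end{equation}

\noindent\textbf{Bounding the Selection Error:}
Let $l$ be the index selected at a regular stage $t$. For every $k<K$ we have $q_i^{l,t}\le q_i^{k,t}$, so \eqref{interval} gives
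\[
\|\br^l\|\le\|\br^k\|+2\beta_t+\nu/4\le\|\br^k\|+3\nu/8 .
\]
Applying \eqref{est} to both indices, we get $\|\hat\bs^t-\bs\|=V_l\le\min_kV_k+2\varepsilon+3\nu/8$. With \eqref{best}, this proves \eqref{zeta}. \hfill$\blacksquare$

\subsection{Supporting Lemmas}
The first two lemmas are standard perturbation estimates for Markov chains.

\begin{lemma}\label{l1}
Let Assumption \ref{a3} hold. Let $Y^0=U^0$, and obtain $Y^{k+1}$ from $Y^k$ by one round of robust aggregation followed by adding $U^{k+1}$.

(i) If $\osc U^k\le b$ for all $k$, then $\osc Y^k\le\bar Nb$ for all $k$.

(ii) Suppose that $U^k=0$ for $k\ge1$. Put $d:=\osc Y^0$ and $\bm m^0:=\sum_i\pi_i\by_i^0$. Then all rows converge to one vector $\by^\infty$, and
\[
\|\by^\infty-\bm m^0\|\le\rho\bar Nd,\qquad
\|\by_i^k-\by^\infty\|\le2\bar Ne^{-k/\bar N}d,\qquad
\|\by_i^k-\bm m^0\|\le2\bar Nd .
\]
\end{lemma}

\textbf{Proof.}
Let $d_k:=\osc Y^k$. By Definition \ref{d1}, $Y^{k+1}=EY^k+F^k+U^{k+1}$, where each row of $F^k$ has norm at most $\rho d_k$. Unrolling this recursion gives
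\begin{equation}\label{conv}
d_k\le\sum_{l=0}^kc(E^l)\osc U^{k-l}+2\rho\sum_{l=0}^{k-1}c(E^l)\,d_{k-1-l}.
\end{equation}
Part (i) follows by induction, because $Nb+2\rho N\bar Nb=\bar Nb$.

For (ii), summing \eqref{conv} over $k\le m$ gives $\sum_{k\le m}d_k\le Nd+2\rho N\sum_{k\le m}d_k$. Hence $\sum_kd_k\le\bar Nd$. The same argument applies from any starting round, so $S_k:=\sum_{l\ge k}d_l\le\bar Nd_k$. It follows that
\[
S_{k+1}=S_k-d_k\le(1-1/\bar N)S_k,\qquad S_k\le\bar Ne^{-k/\bar N}d .
\]
The means $\bm m^k:=\sum_i\pi_i\by_i^k$ satisfy $\|\bm m^{k+1}-\bm m^k\|\le\rho d_k$. They therefore converge to some $\by^\infty$, with $\|\bm m^k-\by^\infty\|\le\rho S_k$ and $\|\bm m^k-\bm m^0\|\le\rho S_0$. The claims follow from $\|\by_i^k-\bm m^k\|\le d_k\le S_k$ and $\rho\le1$. \hfill$\blacksquare$

\begin{lemma}\label{l2}
If $\kappa<1$, then $N\le\min\{\sqrt{2H},3+\ln H\}/(1-\kappa)$. If \eqref{oldrho} holds, then $2\rho N<\sqrt2/4$ and
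\[
\varepsilon\le\frac{\Delta}{1-\kappa}\Big(2\chi+3.1\rho\min\{\sqrt{2H},3+\ln H\}\Big)
\le\frac{3\Delta}{1-\kappa}\sqrt{4\rho^2H+\chi^2}.
\]
\end{lemma}

\textbf{Proof.}
If $\bw\perp\one$, then $E^\top\bw\perp\one$ and $\|E^\top\bw\|\le\sqrt\kappa\|\bw\|$. Taking $\bw=\bm e_i-\bm e_j$ gives $c(E^l)\le\min\{1,\sqrt{H/2}\,\kappa^{l/2}\}$. Summing the second bound, with $1/(1-\sqrt\kappa)\le2/(1-\kappa)$, yields $N\le\sqrt{2H}/(1-\kappa)$. Using instead the bound $1$ for the first $\lceil\ln H/(1-\kappa)\rceil$ terms yields $N\le(3+\ln H)/(1-\kappa)$.

Next, $\bm\pi-\frac1H\one=\sum_{l\ge0}(E^\top)^l\bw$ with $\bw=\frac1H(E^\top\one-\one)$. This vector $\bw$ is orthogonal to $\one$ and has norm $\chi/\sqrt H$. Hence $\|\bm\pi-\frac1H\one\|_1\le2\chi/(1-\kappa)$.

Under \eqref{oldrho}, the first bound on $N$ gives $2\rho N<\sqrt2/4$, so $\bar N\le1.55N$. Substituting into \eqref{eps} proves the first inequality. The second is the Cauchy--Schwarz inequality. \hfill$\blacksquare$

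Call $\by$ a \emph{tie} of agent $i$ if $\cS_i(\by)$ has diameter greater than $\nu/4$.

\begin{lemma}\label{l3}
Under Assumption \ref{a1} and \eqref{par}, the following holds with probability at least $1-p/2$ over the tilts. For every $\bz$ with $\|\bz\|\le800/\nu^2$, at most $n=\lfloor(1+a)D\rfloor$ honest agents $i$ have a tie within distance $2\mu$ of $\bz+\bxi_i$.
\end{lemma}

\textbf{Proof.}
We detect ties through second differences. The function
\[
\phi_i(\by):=\max_{\bt\in C_i}\{-f_i(\bt)-\ip{\by}{\bt-\bs}\}
\]
is convex and $1$-Lipschitz. With $h:=96\mu\sqrt D/\nu$, put
\[
Q_{ij}(\by):=\phi_i(\by+h\bm e_j)+\phi_i(\by-h\bm e_j)-2\phi_i(\by),\qquad j=1,\dots,D .
\]
Each $Q_{ij}$ is nonnegative and $4$-Lipschitz.

If $\by$ is a tie of agent $i$, there are $\bt,\bt'\in\cS_i(\by)$ and a coordinate $j$ with $\ip{\bm e_j}{\bt'-\bt}\ge\nu/(4\sqrt D)$. Insert $\bt$ in the maximum defining $\phi_i(\by+h\bm e_j)$, and $\bt'$ in the one defining $\phi_i(\by-h\bm e_j)$. This gives
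\[
Q_{ij}(\by)\ge h\ip{\bm e_j}{\bt'-\bt}\ge24\mu .
\]
Consequently, if agent $i$ has a tie within $3\mu$ of $\bz+\bxi_i$, the event
\[
A_i(\bz):=\big\{\max_jQ_{ij}(\bz+\bxi_i)\ge12\mu\big\}
\]
occurs.

We bound the probability of this event for a fixed $\bz$. Let $\psi$ be the restriction of $\phi_i$ to a line parallel to $\bm e_j$. Its second derivative is a nonnegative measure of total mass at most $2$, and
\[
\psi(y+h)+\psi(y-h)-2\psi(y)=\int(h-|y-y'|)_+\,\psi''(dy').
\]
The integral of $Q_{ij}$ along the line is therefore at most $2h^2$. Given the other coordinates, the $j$th coordinate of $\bxi_i$ has density at most $1/(2\sigma)$. Thus $\mathbb E\,Q_{ij}(\bz+\bxi_i)\le h^2/\sigma$. Markov's inequality and a union bound over $j$ give
\[
\Pr A_i(\bz)\le\frac{Dh^2}{12\mu\sigma}=\frac{3072D^{5/2}\mu}{\nu^4}=\frac{G\mu}{J}.
\]
These events are independent over $i$. The probability that at least $n+1$ of them occur is hence at most $(G\mu)^{n+1}$.

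Finally, the ball of radius $800/\nu^2$ has a $\mu$-net with at most $(1+1600/(\nu^2\mu))^D\le(G/\mu)^D$ points. If the conclusion fails at some $\bz$, then at least $n+1$ events $A_i(\bz')$ occur at a net point $\bz'$ within $\mu$ of $\bz$. Put $m:=n+1-D$, which is an integer greater than $aD$. The failure probability is at most
\[
(G/\mu)^D(G\mu)^{n+1}=\big(G^{1+2D/m}\mu\big)^m\le\big(G^{1+2/a}\mu\big)^m=(p/2)^m\le p/2 .
\]
This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t2}}\label{B}
Fix a regular stage and put $\bw:=\hat\bs^t-\bs$, so that $\|\bw\|\le\zeta$. By \eqref{sub}, the value of \eqref{dual} at $\bl^*$ is $v(\bs)+\ip{\bl^*}{\bs}$. Averaging \eqref{growth} and using Theorem \ref{t1}$b)$ gives
\begin{equation}\label{gap}
\frac u2\mathcal E_t^2\le f(\hat\bT^t)-v(\bs)+\ip{\bl^*}{\bw}\le v(\bs+\bw)-v(\bs)+\ip{\bl^*}{\bw}+\nu^2 .
\end{equation}

\subsection{Part $a$ of Theorem \ref{t2}}
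We show that $v(\bs+\bw)-v(\bs)\le\zeta/r$ and $\ip{\bl^*}{\bw}\le\zeta/r$. The two claims then follow from Theorem \ref{t1}$b)$ and \eqref{gap}. We may assume $\bw\ne\bm0$, so that $\bs_\pm:=\bs\pm r\bw/\|\bw\|\in\mathcal X$.

Recall that $0\le v\le1$ on $\mathcal X$. If $\|\bw\|\ge r$, the first inequality is immediate. Otherwise, $\bs+\bw$ is a convex combination of $\bs$ and $\bs_+$ with weight $\|\bw\|/r$ on $\bs_+$, and the inequality follows from convexity. For the second inequality, \eqref{sub} at $\bs_-$ gives $r\ip{\bl^*}{\bw}/\|\bw\|\le1$.

\subsection{Part $b$ of Theorem \ref{t2}}
The primal bound follows by inserting \eqref{curv} into \eqref{gap}. For the dual bound, let $\bm d:=\hat\bl_j^t-\bl^*$, assume $\bm d\ne\bm0$, and set $\bz:=-2\zeta\bm d/\|\bm d\|$. Apply \eqref{key} with $\bs'=\bs+\bz$. On its left-hand side, use $f(\hat\bT^t)\ge v(\bs+\bw)\ge v(\bs)-\ip{\bl^*}{\bw}$. On its right-hand side, use \eqref{curv}. We obtain
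\[
-\zeta\|\bm d\|\le\ip{\bm d}{\bw}\le\ip{\bm d}{\bz}+2L\zeta^2+\nu^2=-2\zeta\|\bm d\|+2L\zeta^2+\nu^2 .
\]
Hence $\|\bm d\|\le2L\zeta+\nu^2/\zeta\le2L\zeta+\nu$, because $\zeta\ge\nu$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{xiao} L. Xiao and S. Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, 2006.
\bibitem{doan} T. T. Doan and C. L. Beck, ``Distributed resource allocation over dynamic networks with uncertainty,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, 1969.
\bibitem{aubin} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, 1976.
\bibitem{udell} M. Udell and S. Boyd, ``Bounding duality gap for separable problems with linear constraints,'' \emph{Comput. Optim. Appl.}, 2016.
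\bibitem{dubois} B. Dubois-Taine and A. d'Aspremont, ``Frank--Wolfe meets Shapley--Folkman: A systematic approach for solving nonconvex separable problems with linear constraints,'' \emph{Math. Program.}, 2025.
\bibitem{cummings} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' in \emph{Proc. ITCS}, 2016.
\bibitem{bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, 2023.
\bibitem{falsone} A. Falsone, K. Margellos, and M. Prandini, ``A distributed iterative algorithm for multi-agent MILPs: Finite-time feasibility and performance characterization,'' \emph{IEEE Control Syst. Lett.}, 2018.
\bibitem{camisa} A. Camisa, I. Notarnicola, and G. Notarstefano, ``Distributed primal decomposition for large-scale MILPs,'' \emph{IEEE Trans. Autom. Control}, 2022.
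\bibitem{wu} Z. Wu, T. Chen, and Q. Ling, ``Byzantine-resilient decentralized stochastic optimization with robust aggregation rules,'' \emph{IEEE Trans. Signal Process.}, 2023.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' in \emph{Proc. ICML}, 2025.
\bibitem{turan} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Resilient primal-dual optimization algorithms for distributed resource allocation,'' \emph{IEEE Trans. Control Netw. Syst.}, 2021.
\bibitem{breda} R. Wang, Y. Liu, and Q. Ling, ``Byzantine-resilient resource allocation over decentralized networks,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{wlt} R. Wang, Q. Ling, and Z. Tian, ``Dual-domain defenses for Byzantine-resilient decentralized resource allocation,'' arXiv:2310.05698.
\bibitem{online} R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, ``Byzantine-resilient decentralized online resource allocation,'' arXiv:2508.08658.
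\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, 1987.
\bibitem{hsu} J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, ``Do prices coordinate markets?'' in \emph{Proc. STOC}, 2016.
\bibitem{angluin} D. Angluin, M. J. Fischer, and H. Jiang, ``Stabilizing consensus in mobile networks,'' in \emph{Proc. DCOSS}, 2006.
\bibitem{seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\bibitem{khj} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.
\bibitem{guruswami} V. Guruswami, ``Inapproximability results for set splitting and satisfiability problems with no mixed clauses,'' \emph{Algorithmica}, 2004.
\bibitem{cnn} M. Charikar, A. Newman, and A. Nikolov, ``Tight hardness results for minimizing discrepancy,'' in \emph{Proc. SODA}, 2011.
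\end{thebibliography}
\end{document}
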